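# A Short Proof of Convergence for Lexicographic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with several objectives may need to rank them differently in different states. Wray, Zilberstein, and Mouaddib (2015) modeled this with Lexicographic MDPs (LMDPs). Their main theorem says that Lexicographic Value Iteration (LVI) converges to a unique fixed point under a Proper Partitions assumption, and their proof applies Banach's theorem in a growing sequence of metric spaces. We replace that construction with one scalar recurrence, obtained from the stopping test of the inner loop. The argument is self-contained and covers inner loops that stop at a finite tolerance. Because the original assumption is informal, we state it precisely, and we use a three-state example to show why two points of our reading are needed.

## 1 Introduction

Ranking objectives is an old alternative to weighting them, both in dynamic programming (Mitten 1974; Sobel 1975) and in reinforcement learning (Gábor, Kalmár, and Szepesvári 1998). Wray, Zilberstein, and Mouaddib (2015), henceforth WZM, let the ranking depend on the state and gave each objective some slack. With a single ranking, one can solve the objectives in turn as ordinary MDPs. With several, a low-priority objective in one region can change the actions allowed in another, and convergence needs a hypothesis.

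Later work extends the model to partial observability (Wray and Zilberstein 2015) and to graphs of objectives (Wray et al. 2022). Skalse et al. (2022) prove convergence of learning algorithms under a single ranking. Rustagi, Anand, and Saisubramanian (2025) allow several rankings, but solve each separately and merge the policies. For LVI with state-dependent rankings, the only convergence proof we know is that of WZM (their Propositions 2–4). It builds a Banach space from the components that have converged or are converging, and argues that a pass of LVI is a contraction there. It then takes a fixed point, enlarges the space, and repeats.

Our contribution is a proof with no auxiliary spaces, no contraction property for a whole pass, and no fixed point theorem. The stopping test of one inner loop confines the same loop in the next pass to a small ball. Under the assumption, this gives $d_{t+1}\le\max\{\epsilon,\gamma d_t\}$ for the successive changes $d_t$ of a component, and convergence follows. The idea of treating components in order is due to WZM. The Lipschitz estimate for a backup is classical (Puterman 1994) and also underlies their proof. Invariant balls are a familiar device from the local contraction principle.

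Section 2 recalls the model and algorithm. Section 3 gives the proofs and compares our statement with the original. Section 4 concludes.

## 2 Problem Definition

The model and algorithm in this section are those of WZM.

**Definition 1.** An **LMDP** consists of:

- finite sets $S$ of states and $A$ of actions, with transition probabilities $T(s,a,s')$;
- rewards $R_i(s,a,s')$ and slacks $\delta_i\ge0$ for objectives $i=1,\dots,k$;
- a partition $S_1,\dots,S_\ell$ of $S$, with an ordering $o_j$ of the objectives for each $S_j$;
- a discount factor $\gamma\in[0,1)$.

Put $\eta_i=(1-\gamma)\delta_i$. All norms are max norms, and the norm over an empty set is $0$.

### Lexicographic Value Iteration

Given $V=(V_1,\dots,V_k)$ with $V_i:S\to\mathbb R$, define

$$Q_i(s,a)=\sum_{s'}T(s,a,s')\big(R_i(s,a,s')+\gamma V_i(s')\big).\tag{1}$$

At $s\in S_j$, the first objective in $o_j$ has action set $A$. An objective $i$ with action set $A_i(s)$ leaves the nonempty *pruned set*

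$$A_i^+(s)=\Big\{a\in A_i(s):\max_{a'\in A_i(s)}Q_i(s,a')-Q_i(s,a)\le\eta_i\Big\},\tag{2}$$

which is the action set of the next objective in $o_j$. We call $V$ a *fixed point* if, for all $i$ and $s$,

$$V_i(s)=\max_{a\in A_i(s)}Q_i(s,a).\tag{3}$$

A *block* is a pair $(j,i)$. When discussing a block, we write $V_i=(x,y)$, where $x$ holds the values on $S_j$ and $y$ holds the rest. For given action sets, the *backup* of the block is

$$B(x,y)(s)=\max_{a\in A_i(s)}Q_i(s,a),\qquad s\in S_j,\tag{4}$$

with $Q_i$ computed from $(x,y)$. LVI starts at $V^0=0$ and repeats the following sweep, with tolerance $\epsilon>0$.

**Algorithm 1** One sweep of LVI, from $V^t$ to $V^{t+1}$

```
for each j, and each i in the order o_j:
    (w, y) ← V_i^t
    repeat  z ← w;  w ← B(z, y)  until γ‖w − z‖ ≤ (1 − γ)ε
    set V_i^{t+1} to w on S_j
    compute A_i^+ on S_j from (w, y)
```

We place the loop test at the end, since the loops printed by WZM would otherwise never be entered. LVI stops when $\gamma\|V^{t+1}-V^t\|\le(1-\gamma)\epsilon$. To discuss its limit, we let the sweeps continue indefinitely.

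## 3 Theoretical Analysis

We first recall what a fixed point guarantees, then prove the convergence theorem, and finally examine its hypothesis.

### Bound on Slack

The slack bound of WZM follows from a standard argument. The convergence proof does not use it.

**Proposition 1.** Let $V$ be a fixed point, and let $\pi$ be a policy with $\pi(s)\in A_i^+(s)$ for all $i$ and $s$. Then its values satisfy $V_i(s)-V_i^\pi(s)\le\delta_i$.

*Proof.* Let $D=\max_s\big(V_i(s)-V_i^\pi(s)\big)$. For every $s$ we have $V_i(s)-Q_i(s,\pi(s))\le\eta_i$ and $Q_i(s,\pi(s))-V_i^\pi(s)\le\gamma D$. Hence $D\le\eta_i+\gamma D$, so $D\le\delta_i$. □

### Convergence Properties

Changing each value by at most $c$ changes each $Q_i(s,a)$ by at most $\gamma c$. The same then holds for a maximum over a given action set, so

$$\|B(x,y)-B(x',y')\|\le\gamma\max\{\|x-x'\|,\|y-y'\|\}.\tag{5}$$

In particular, each step of an inner loop is at most $\gamma$ times the previous one, and the loop ends.

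For a given block, write $V_i^t=(x_t,y_t)$. Its inside and outside changes are

$$d_t=\|x_t-x_{t-1}\|,\qquad e_t=\|y_t-y_{t-1}\|.$$

**Proposition 2.** If a block has the same action sets in the sweeps producing $V^t$ and $V^{t+1}$, then $d_{t+1}\le\max\{\epsilon,\gamma e_t\}$.

*Proof.* Let $r=\max\{\epsilon,\gamma e_t\}$. The earlier loop ended with $x_t=B(z,y_{t-1})$ and $\gamma\|x_t-z\|\le(1-\gamma)r$. If $\|w-x_t\|\le r$, then $\gamma\|w-z\|\le\gamma r+(1-\gamma)r=r$, and Equation 5 gives

$$\|B(w,y_t)-x_t\|\le\max\{\gamma\|w-z\|,\gamma e_t\}\le r.$$

The later loop starts at $x_t$, so it stays within $r$ of $x_t$. □

We now state the assumption. Call two functions $(x,y)$ and $(x',y')$ *proper* for a block if they satisfy the inequality of WZM,

$$\|y-y'\|\le\|x-x'\|.\tag{6}$$

A *schedule* is a list of all blocks that respects each $o_j$. A block *settles* if its values and pruned sets are eventually constant.

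WZM assume that blocks take turns, each satisfying Equation 6 until it converges to within $\epsilon$ and staying fixed afterward. Their proof applies Equation 6 to arbitrary pairs of value functions. We need it only for successive iterates and for fixed points.

**Assumption 1 (Proper Partitions).**

(a) Along some schedule, once the earlier blocks have settled, a block's successive iterates are proper until it converges to within $\epsilon$, whereupon it settles. Formally, if all earlier blocks settle and this block does not, then $e_t\le d_t$ and $d_t>\epsilon$ for all large $t$.

(b) Any two distinct fixed points are, along some schedule, proper for the first block at which their values or pruned sets differ.

Part (a) does not assert that a block ever converges to within $\epsilon$. That must be proved.

**Proposition 3 (WZM, Proposition 4).** Under Assumption 1, LVI converges to a unique fixed point $V^*$. More precisely, part (a) implies that $V^t$ equals a fixed point $V^*$ for all large $t$, so the outer stopping test is met. Part (b) implies that there is no other fixed point.

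*Proof. Convergence.* Suppose some block does not settle, and take the first such block in the schedule. Its action sets are either $A$ or the pruned sets of an earlier block, so they are eventually constant. By part (a) and Proposition 2, for all large $t$,

$$\epsilon<d_{t+1}\le\max\{\epsilon,\gamma d_t\}.$$

This forces $d_{t+1}\le\gamma d_t$, so $d_t\to0$, contradicting $d_t>\epsilon$. Thus all blocks settle, and $V^t$ is eventually a constant $V^*$.

From then on, each inner loop ends where it began. If continued, its steps would be periodic while shrinking by the factor $\gamma$, so they are all zero. Every backup therefore leaves $V^*$ unchanged, and every pruned set is computed from $V^*$. Hence $V^*$ is a fixed point.

*Uniqueness.* Suppose there are two distinct fixed points. Take the block $(j,i)$ given by part (b), and let their $i$th value functions be $(x,y)$ and $(x',y')$. The earlier blocks agree, so both use the same action sets here. By Equations 3, 5, and 6,

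$$\|x-x'\|=\|B(x,y)-B(x',y')\|\le\gamma\|x-x'\|.$$

So $x=x'$, and Equation 6 gives $y=y'$. The pruned sets then agree as well, contradicting the choice of block. □

### Relation to the Original Statement

The proof is complete. The rest of this section explains our reading of the informal assumption and treats some alternatives.

**Two points that are needed.** We count the pruned sets as part of what settles. WZM do likewise in proving their Proposition 2, where convergence of the earlier objectives is taken to fix the action sets. We also apply Equation 6 to pairs outside the run, as they do in proving their Proposition 4. Neither point can be dropped.

Take states $s_1,s_2,g$, each in its own part, and two objectives. Let $\gamma=1/2$ and $\delta_1=\delta_2=3$, so that $\eta_i=3/2$. The state $g$ is absorbing with zero rewards. At $s_j$, objective $j$ comes first and there are two actions:

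- *stop* moves to $g$ with zero rewards;
- *pass* moves to $s_{3-j}$, paying $-2$ to objective $j$ and $2$ to the other objective.

For $p,q\in\{0,2\}$, let $V[p,q]$ have $V_2(s_1)=p$, $V_1(s_2)=q$, and all other entries zero. At $s_1$, objective 1 values *stop* at $0$ and *pass* at $-2+q/2$. So $V_1(s_1)$ stays $0$, and *pass* survives exactly when $q=2$. The new $V_2(s_1)$ is therefore $q$. By symmetry, a sweep maps $V[p,q]$ to $V[q,p]$.

The run from $0$ is constant, yet $V[2,2]$ is a second fixed point. Thus part (a) alone does not give uniqueness.

The run from $V[2,0]$ oscillates. Its two oscillating blocks have $e_t=0$ and $d_t=2$, and all other values are constant. If settling referred to values alone, this run would satisfy part (a) for $\epsilon<2$ without converging. To obtain the same behavior from the start $V^0=0$, put $\Phi=V[2,0]$ and add $\gamma\Phi_i(s')-\Phi_i(s)$ to $R_i(s,a,s')$. This reward shaping (Ng, Harada, and Russell 1999) shifts the run by $-\Phi$ and preserves all pruned sets. Zinkevich, Greenwald, and Littman (2005) found related cycles of value iteration in Markov games.

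**Other inner loops.** In their proof, WZM represent an inner loop by a single backup. In that case Equation 5 directly gives $d_{t+1}\le\gamma\max\{d_t,e_t\}$. If inner loops instead run to their limits, the proof of Proposition 2 applies with $z=x_t$ and $r=\gamma e_t$. In both cases proper iterates satisfy $d_{t+1}\le\gamma d_t$. Proposition 3 then holds with any positive threshold in part (a), including $\epsilon(1-\gamma)/\gamma$. For the truncated loops of Algorithm 1, we make no claim for thresholds below $\epsilon$.

**Another meaning of "within $\epsilon$."** The phrase might mean that $x_t$ is within $\epsilon$ of the limit of its inner iteration. The same contradiction arises. The recurrence $d_{t+1}\le\max\{\epsilon,\gamma d_t\}$ eventually gives $e_t\le d_t\le\epsilon$. The closed ball in Proposition 2 then has radius $\epsilon$, and it contains that limit.

**A weaker meaning of "fixed."** One might let the values of a converged block keep moving. The standard argument for asynchronous iteration (Bertsekas and Tsitsiklis 1989) then supplies the limit.

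**Proposition 4.** Suppose part (a) holds when "settles" means only that the pruned sets are eventually constant. Then $V^t$ converges geometrically to the unique solution $W$ of Equation 3 with the final action sets. This $W$ is a fixed point provided no discarded action has a gap of exactly $\eta_i$ in Equation 2 at $W$.

*Proof.* The contradiction in the proof of Proposition 3 again shows that all action sets become constant. For each $i$, Equation 3 with these sets is the Bellman equation of a finite discounted MDP, and such an equation has exactly one solution $W_i$ (Puterman 1994, Section 6.2).

For large $t$, let $r=\|V_i^t-W_i\|$. By Equation 5, a backup in the next sweep sends any vector within $r$ of $W_i$ on $S_j$ to one within $\gamma r$. Hence $\|V_i^{t+1}-W_i\|\le\gamma r$.

In the limit, retained actions have gap at most $\eta_i$ and discarded actions have gap at least $\eta_i$. If the latter inequalities are strict, Equation 2 at $W$ reproduces the final action sets. □

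## 4 Conclusion

The convergence of LVI under Proper Partitions follows from the recurrence $d_{t+1}\le\max\{\epsilon,\gamma d_t\}$, and uniqueness follows from one comparison of fixed points. The assumption remains strong, here as in the original, because it restricts the behavior of the algorithm and is not a test on its input. The three-state example shows that some hypothesis is unavoidable. Finding broad conditions that can be checked directly on an LMDP is a natural next step.

## References

Bertsekas, D. P., and Tsitsiklis, J. N. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Gábor, Z.; Kalmár, Z.; and Szepesvári, C. 1998. Multi-criteria reinforcement learning. In *Proceedings of ICML*, 197–205.

Mitten, L. G. 1974. Preference order dynamic programming. *Management Science* 21(1):43–46.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of ICML*, 278–287.

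Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rustagi, P.; Anand, Y.; and Saisubramanian, S. 2025. Multi-objective planning with contextual lexicographic reward preferences. In *Proceedings of AAMAS*. arXiv:2502.10476.

Skalse, J.; Hammond, L.; Griffin, C.; and Abate, A. 2022. Lexicographic multi-objective reinforcement learning. In *Proceedings of IJCAI*. arXiv:2212.13769.

Sobel, M. J. 1975. Ordinal dynamic programming. *Management Science* 21(9):967–975.

Wray, K. H., and Zilberstein, S. 2015. Multi-objective POMDPs with lexicographic reward preferences. In *Proceedings of IJCAI*, 1719–1725.

Wray, K. H.; Tiomkin, S.; Kochenderfer, M. J.; and Abbeel, P. 2022. Multi-objective policy gradients with topological constraints. arXiv:2209.07096.

Wray, K. H.; Zilberstein, S.; and Mouaddib, A.-I. 2015. Multi-objective MDPs with conditional lexicographic reward preferences. In *Proceedings of AAAI*, 3418–3424.

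Zinkevich, M.; Greenwald, A.; and Littman, M. L. 2005. Cyclic equilibria in Markov games. In *Advances in Neural Information Processing Systems 18*.
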